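\documentclass[a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Route detectors and a short solution of the travel maze problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kirdin, Sidorov and Zolotykh showed that the travel maze problem with $n$ people and $L$ stages is solved by a shallow network with $(n!)^L$ hidden neurons and by a deep network with $(2L-1)n^2$ neurons. Their shallow network recognises the whole maze and looks up the answer in a table. This note gives a shorter proof based on one fact: exactly one route leaves each person. We detect routes instead of mazes and assign one object by default. No table is needed, one construction covers all $n$ and $L$, and the hidden layer shrinks to $(n-1)n^L$ neurons. The same fact gives the deep estimate. As a supplement, we show that the smallest hidden layer of a shallow network whose outputs are nonnegative adders has exactly $\min\{n^{L+1},(n!)^L\}$ neurons.
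\end{abstract}

\end{frontmatter}

\section{Introduction}

An elementary perceptron \cite{Rosenblatt} consists of binary inputs, a hidden layer of $A$-elements and an output $R$-element. Both kinds of elements are threshold neurons: they return $h(t)$, where $t$ is an affine function of their inputs, $h(t)=1$ for $t\geq0$, and $h(t)=0$ otherwise.

For a fixed binary image $w$, the Hamming distance $\rho(w,x)=\sum_{w_i=0}x_i+\sum_{w_i=1}(1-x_i)$ is affine in $x$. Hence $A_w(x)=h(-\rho(w,x))$ is an $A$-element that fires on $w$ alone. For any set $C$ of images, the $R$-element $h(\sum_{w\in C}A_w-1)$ fires exactly on $C$. This classical argument gives Rosenblatt's first theorem.

\begin{theorem}[Rosenblatt]
For any two disjoint sets of binary images, some elementary perceptron returns $1$ on the first set and $0$ on the second.
\end{theorem}

Minsky and Papert \cite{Minsky} showed that this fails, for problems such as parity and connectivity, when the receptive fields of the $A$-elements are bounded. Kirdin, Sidorov and Zolotykh \cite{KSZ} examined the cost of an unrestricted solution for a related task, the travel maze problem. Their main result \cite[Theorems 3.1 and 4.1]{KSZ} is that a maze with $n$ people and $L$ stages is solved by networks of the following sizes.

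\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Depth & Neurons & Connections\\
\hline
Shallow & $3$ & $(L+1)n^2+(n!)^L$ & $(L+1)n^2(n!)^L$\\
Deep & $L$ & $(2L-1)n^2$ & $2(L-1)n^3$\\
\hline
\end{tabular}
\end{center}

Almost all the work in \cite{KSZ} goes into the first row and follows Rosenblatt's scheme. The mazes are numbered in base $n!$, and each is separated from the others as a vertex of a cube. The products of all $L$-tuples of permutations are then tabulated and sorted into index sets that define the outputs.

The other close precedent is the standard expansion of a matrix product as a sum over paths. It is folklore in circuit complexity \cite[Sec.~1.1]{COST}, and Rossman \cite[Example~1.4]{Rossman} writes it out for sub-permutation matrices. Path indicators are also mentioned informally in the introduction of \cite{KSZ}. This expansion uses $n^{L+1}$ hidden neurons. That exceeds $(n!)^L$ for $n=2$ with any $L$, and for $(n,L)=(3,1)$, so these cases need a separate argument.

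In this note we add one observation to the path expansion: routes to the last object need not be detected. The result is a single construction that proves the first row for all $n$ and $L$ (Sec.~\ref{Sec:Shallow}). It uses no enumeration of permutations, separation argument, table of products or case analysis on $n$ and $L$. It does not use Rosenblatt's theorem either. The simplification concerns the first row only. The second row comes from the recursion of \cite{KSZ}, which we do not shorten, and which Sec.~\ref{Sec:Deep} proves for completeness. Sections~\ref{Sec:Bounded} and~\ref{Sec:Sharp} are supplements and are not needed for the main result.

\section{Formal statement of the problem}

Let $n,L\geq1$. A \emph{maze} is a tuple $(X_1,\ldots,X_L)$ of $n\times n$ permutation matrices $X_k=(x^{(k)}_{ab})$, where $x^{(k)}_{ab}=1$ means that stage $k$ has a link from node $a$ to node $b$. A \emph{route} is a sequence $p=(p_0,\ldots,p_L)\in\{1,\ldots,n\}^{L+1}$. It is \emph{open} if $x^{(k)}_{p_{k-1}p_k}=1$ for $k=1,\ldots,L$. At each stage exactly one link leaves each node, so
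\begin{equation}\label{Eq:Unique}
\text{exactly one open route starts at each node } i.
\end{equation}
Its end is the object owned by person $i$. A network receives the $Ln^2$ bits $x^{(k)}_{ab}$ and must return the $n^2$ bits $z_{ij}$, where $z_{ij}=1$ if and only if person $i$ owns object $j$. Equivalently, $(z_{ij})=X_1\cdots X_L$.

As in \cite{KSZ}, the inputs count as neurons and the input layer counts towards the depth. A shallow network is a union of $n^2$ elementary perceptrons with common inputs and a common hidden layer.

\section{Shallow network solution}\label{Sec:Shallow}

For every route $p$ with $p_L<n$, take the hidden neuron
\begin{equation}\label{Eq:Hidden}
y_p=h\bigl(x^{(1)}_{p_0p_1}+x^{(2)}_{p_1p_2}+\cdots+x^{(L)}_{p_{L-1}p_L}-L\bigr).
\end{equation}
It fires exactly when $p$ is open. By \eqref{Eq:Unique},
\begin{equation}\label{Eq:Output}
z_{ij}=\sum_{p_0=i,\ p_L=j}y_p\quad(j<n),
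\qquad
z_{in}=1-\sum_{p_0=i,\ p_L<n}y_p.
\end{equation}
The right-hand sides are affine in the $y_p$ and equal $0$ or $1$. They are therefore $R$-elements, since $t=h(t-1)$ for $t\in\{0,1\}$. Each hidden neuron has $L$ incoming and two outgoing connections, and the number of hidden neurons is
\[
(n-1)n^L\leq\bigl(n(n-1)\bigr)^L\leq(n!)^L.
\]
This completes the proof of the following theorem.

\begin{theorem}\label{Th:Shallow}
For all $n,L\geq1$, the travel maze problem is solved by a shallow network (of depth $3$) with $(L+1)n^2+H$ neurons and $(L+2)H$ connections, where
\[
H=(n-1)n^L\leq(n!)^L.
\]
\end{theorem}

The figures in \cite{KSZ} refer to a fully connected network and include connections of weight zero. To obtain them exactly, add $(n!)^L-H$ idle hidden neurons and give weight zero to all missing connections between consecutive layers. This yields $(L+1)n^2+(n!)^L$ neurons and $(Ln^2+n^2)(n!)^L$ connections.

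The proof uses only \eqref{Eq:Unique}. The same network therefore works when the stages are arbitrary maps of $\{1,\ldots,n\}$ to itself, so that routes may merge.

\begin{example}
For $n=3$ and $L=2$, the case of \cite[Example~2]{KSZ}, the whole network is
\begin{gather*}
y_{iaj}=h\bigl(x^{(1)}_{ia}+x^{(2)}_{aj}-2\bigr),\qquad
z_{ij}=y_{i1j}+y_{i2j}+y_{i3j}\qquad(j=1,2),\\
z_{i3}=1-\sum_{a=1}^{3}(y_{ia1}+y_{ia2}),
\end{gather*}
where $i,a\in\{1,2,3\}$. It has $18$ hidden neurons instead of $36$. For $n=L=5$ there are $12\,500$ hidden neurons instead of $120^5\approx2.5\cdot10^{10}$.
\end{example}

\section{Deep network solution}\label{Sec:Deep}

Let $u^{(k)}_{ij}=1$ if the open route from $i$ is at node $j$ after stage $k$, and let $u^{(k)}_{ij}=0$ otherwise. Then $u^{(1)}_{ij}=x^{(1)}_{ij}$, $u^{(L)}_{ij}=z_{ij}$, and
\begin{equation}\label{Eq:Deep}
u^{(k)}_{ij}=\sum_{m=1}^{n}u^{(k-1)}_{im}x^{(k)}_{mj}\qquad(k=2,\ldots,L).
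\end{equation}
Indeed, by \eqref{Eq:Unique} exactly one $m$ has $u^{(k-1)}_{im}=1$, and the route goes on to $j$ exactly when $x^{(k)}_{mj}=1$. The sum may thus also be read modulo $2$, and it is then one neuron in the sense of \cite[Sec.~4]{KSZ}. Above the $Ln^2$ inputs there are $L-1$ layers of $n^2$ such neurons, each with $2n$ incoming connections. We obtain the second row of the table.

\begin{theorem}\label{Th:Deep}
For all $n,L\geq1$, the travel maze problem is solved by a network of neurons \eqref{Eq:Deep} with depth $L$, $(2L-1)n^2$ neurons and $2(L-1)n^3$ connections.
\end{theorem}

The neurons \eqref{Eq:Deep} are not threshold neurons, but each can be replaced by three. The number $a=\sum_m m\,u^{(k-1)}_{im}$ is the position of person $i$ before stage $k$, and $b=\sum_m m\,x^{(k)}_{mj}$ is the only node linked to $j$ at that stage. So $u^{(k)}_{ij}=1$ exactly when $a=b$, and the usual equality test gives
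\begin{equation}\label{Eq:Threshold}
u^{(k)}_{ij}=h\bigl(h(a-b)+h(b-a)-2\bigr).
\end{equation}
This is a threshold network with depth $2L-1$ and $(4L-3)n^2$ neurons.

\section{Networks for the $r$-bounded problem}\label{Sec:Bounded}

Suppose that every link $a\to b$ satisfies $|a-b|\leq r$, where $0\leq r\leq n-1$. Put $d=\min\{2r+1,n\}$, and let $N_s$ be the number of pairs of nodes $(a,b)$ with $|a-b|\leq s$. Only $LN_r$ inputs can be nonzero.

In \eqref{Eq:Hidden}, keep only the routes whose steps have length at most $r$. Counting backwards from $p_L$, there are at most $(n-1)d^L$ of them. In \eqref{Eq:Deep}, omit the neurons with $|i-j|>kr$, which are identically zero. Each remaining sum has at most $d$ terms with $|m-j|\leq r$. This gives the following bounds.

\begin{theorem}
The $r$-bounded problem is solved by a shallow network with at most $LN_r+n^2+(n-1)d^L$ neurons and $(L+2)(n-1)d^L$ connections. It is also solved by a network of depth $L$ with $LN_r+\sum_{k=2}^{L}N_{kr}$ neurons and at most $2d\sum_{k=2}^{L}N_{kr}$ connections.
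\end{theorem}

Both theorems of \cite[Sec.~5]{KSZ} follow. The first follows by padding the hidden layer to $(n!)^L$ neurons, as before. The second has the same number of neurons as ours. It allows each neuron of layer $k\geq2$ either $2(kr+1)$ or $2r+n+1$ connections, and both numbers are at least $2d$.

\section{Smallest shallow network with nonnegative adders}\label{Sec:Sharp}

Call a shallow network \emph{positive} if every $z_{ij}$ equals a linear combination of the hidden neurons with nonnegative coefficients and no constant term. The hidden neurons may have arbitrary real weights and thresholds.

There are two evident positive networks. One is the full path expansion, with a neuron \eqref{Eq:Hidden} for each of the $n^{L+1}$ routes. The other is the table of \cite{KSZ}, with a neuron for each of the $(n!)^L$ mazes. That neuron checks that all $nL$ links of its maze are present and sends $1$ to the corresponding $n$ outputs. We show that the smaller of these networks is optimal. For $n=2$ the problem is parity, and the bound is essentially Jeroslow's theorem that $2^{L-1}$ linear inequalities are needed to define parity on $\{0,1\}^L$ \cite{Jeroslow}. Our proof uses a variant of the classical exchange argument for threshold functions.

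Take any positive network that solves the problem. Say that a hidden neuron \emph{feeds} an output if its coefficient there is positive. Discard the neurons that never fire or feed nothing. Write a remaining neuron as
\[
y=h\bigl(f_1(X_1)+\cdots+f_L(X_L)-\theta\bigr),
\]
and choose a permutation matrix $W_k$ that maximises $f_k$, for each $k$. If $y$ fires on a maze $X$, it also fires on $W=(W_1,\ldots,W_L)$ and on
\[
(X_1,\ldots,X_k,W_{k+1},\ldots,W_L)
\]
for every $k$. If $y$ feeds $z_{ij}$, then by positivity both of these mazes lead $i$ to $j$. They share their last $L-k$ stages. Walking back from $j$ through these stages, we see that person $i$ is at the same node after stage $k$ in $X$ as in $W$. Thus \emph{person $i$ has the same open route in every maze on which $y$ fires}.

Suppose that $y$ feeds $s$ outputs. They all equal $1$ on $W$, so they belong to different people and $1\leq s\leq n$. The routes of these people in $W$ prescribe $s$ distinct links at each stage. Hence $y$ fires on at most $((n-s)!)^L$ mazes.

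There are $n(n!)^L$ pairs consisting of a maze and an output equal to $1$ on it. Each pair needs a neuron that fires on the maze and feeds the output. The neuron $y$ serves at most $c_s=s((n-s)!)^L$ pairs. For $1\leq s\leq n-2$ we have
\[
\frac{c_{s+1}}{c_s}=\frac{s+1}{s(n-s)^L}\leq1,
\]
so $c_s\leq\max\{c_1,c_n\}=\max\{((n-1)!)^L,n\}$ for every $s$. Dividing $n(n!)^L$ by this maximum gives the lower bound in the next theorem.

\begin{theorem}\label{Th:Sharp}
For all $n,L\geq1$, the least number of hidden neurons in a positive shallow network that solves the travel maze problem is
\[
\min\{n^{L+1},(n!)^L\}.
\]
\end{theorem}

\section{Conclusion and outlook}

\begin{itemize}
\item The main result of \cite{KSZ} follows from the uniqueness of the open route. Formulas \eqref{Eq:Hidden} and \eqref{Eq:Output} test all candidates for this route at once, and formula \eqref{Eq:Deep} follows it stage by stage.
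\item The factorial in the shallow estimate comes from recognising whole mazes. Detecting routes replaces $(n!)^L$ by $(n-1)n^L$.
\end{itemize}

The authors of \cite{KSZ} asked whether their estimates are sharp. Theorem~\ref{Th:Sharp} answers this for the hidden layer of positive shallow networks, the class to which their network belongs. It also turns their comparison of two constructions into a separation. For $n\geq2$, every positive shallow network has at least $n^L$ hidden neurons, whereas the deep threshold network \eqref{Eq:Threshold} has $(4L-3)n^2$ neurons in all.

Positivity cannot be dropped from Theorem~\ref{Th:Sharp}: the network \eqref{Eq:Output}, which uses subtraction, is smaller than that bound when $n\geq3$ and $L\geq2$. We do not determine the least size of a shallow network with output weights of both signs.

\end{document}
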